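# Sharp Dimension Thresholds for Root-n Inference with Nonsmooth Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\theta^*\in\mathbb R^d$ minimize a strongly convex population risk or, more generally, solve a strongly monotone estimating equation. We ask how large $d$ may be if a coordinate, or a smooth functional, of $\theta^*$ is to be estimated at rate $n^{-1/2}$ from $n$ observations. The plug-in estimator requires $d\lesssim n^{1/2}$, and the jackknife reaches $d\lesssim n^{2/3}$ for smooth losses. We show that if the population gradient is smooth of order $s>1$, the minimax rate is $n^{-1/2}+(d/n)^{s/2}$, so the critical dimension is $n^{1-1/s}$. The rate is attained by a one-pass method that evaluates one stochastic gradient per observation. These gradients need only two moments and may be discontinuous in the parameter. Below the critical dimension, the estimator has the classical influence function. For analytic risks this remains true up to $d=n/\mathrm{polylog}(n)$, and we prove that a logarithmic factor is necessary for methods of this kind. As an application, we obtain confidence intervals for misspecified quantile regression in nearly linear dimension.

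## 1 Introduction

A fitted model is often used through a few numbers, such as one coefficient or the prediction at one input. In fixed dimension, empirical risk minimization and averaged stochastic gradient descent (Polyak and Juditsky, 1992) estimate these numbers at rate $n^{-1/2}$ with a normal limit. When the dimension grows, the standard deviation of a coefficient typically stays of order $n^{-1/2}$, but its bias can be of order $d/n$. Classical inference therefore fails around $d=\sqrt n$, long before the model stops being learnable.

This barrier has a long history (Portnoy, 1988; He and Shao, 2000), and we mention only the closest results. Lin, Su, Mou, Ding and Wainwright (2024) showed that it affects a broad class of plug-in $Z$-estimators. They also proved that the jackknife restores root-$n$ consistency for $n\gtrsim d^{3/2}$ when the estimating function is smooth. Chang, Kuchibhotla and Rinaldo (2023) reached the same exponent for misspecified least squares. For nonsmooth losses less is known. In quantile regression, He and Shao require $n\gg d^3$ up to logarithms, and smoothing the loss gives about $n\gg d^{8/3}$ (He, Pan, Tan and Zhou, 2023).

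Larger dimensions have been reached in problems with additional structure. Examples include Gaussian shift models (Nemirovski, 2000; Koltchinskii and Zhilova, 2021) and correctly specified parametric models (Sur and Candès, 2019; Koltchinskii, 2022). Higher-order influence functions handle bilinear forms in an inverse Gram matrix (Robins et al., 2008; Liu et al., 2017; see also Zhang, Liu and Zhang, 2026). Koltchinskii and Li (2023) treat general models, but start from an estimator whose linear functionals are already root-$n$ accurate. For a general risk minimizer, finding such an estimator is the main difficulty. To our knowledge, it has remained open how far the exponent $3/2$ can be lowered, and whether the barrier can be crossed for general nonsmooth losses.

We answer both questions for strongly monotone equations. Our first result is an estimator with error $O(n^{-1/2}+(d/n)^{s/2})$ in every fixed direction, where $s$ is the smoothness of the *population* equation at its root. The estimating function is a black box with bounded second moments. Neither its values nor its distribution need vary smoothly with the parameter.

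Our second result concerns inference. If $d=o(n^{1-1/s})$ and a mild continuity condition holds, the estimator has the same linear expansion as a $Z$-estimator in fixed dimension. The cost of the method is polynomial in $s$, so we may take $s\approx\log n$. For analytic risks this extends the expansion to $d=n/\mathrm{polylog}(n)$.

Our third result gives lower bounds. The rate above is optimal for every $s>1$, even when the loss is known, convex and smooth. For analytic equations, a method that makes one black-box evaluation per observation cannot be root-$n$ consistent unless $d=O(n/\log^2 n)$.

Several ingredients are classical. Placing independent estimates in the arguments of a Taylor term goes back to Ibragimov, Nemirovskii and Khasminskii (1986), and the two norms in our analysis play the same roles in Koltchinskii and Li (2023). We also use randomized high-order differences (Polyak and Tsybakov, 1990), stochastic linear solvers (Agarwal, Bullins and Hazan, 2017), and the tree expansion of an inverse function (Wright, 1989). Our contribution is to combine them so that every noisy intermediate quantity enters the answer multilinearly, up to a Taylor remainder. A recursion over intervals achieves this with $O(s^2)$ linear solves. Kong and Valiant (2017) used ordered indices for a related computational purpose.

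## 2 Background and problem set-up

### 2.1 Estimating equations

Let $Z_1,\dots,Z_n$ be i.i.d. copies of $Z$. Given a measurable function $\psi(\theta;z)\in\mathbb R^d$, defined for $\theta\in\Theta\subset\mathbb R^d$, we seek the root $\theta^*$ of
$$h(\theta):=\mathbb E\,\psi(\theta;Z).$$
In risk minimization, $\psi$ is a subgradient of the loss and $h$ is the gradient of the risk. No statistical model is assumed to be correct.

**Assumption A (Curvature).** The set $\Theta$ is closed and convex, contains $\theta^*$, and has diameter at most $D$. There are $\lambda,L>0$ such that for all $\theta\in\Theta$,
$$\langle h(\theta),\theta-\theta^*\rangle\ge\lambda\|\theta-\theta^*\|^2\qquad\text{and}\qquad\|h(\theta)\|\le L\|\theta-\theta^*\|.$$

**Assumption B (Two moments).** For all $\theta\in\Theta$ and all unit vectors $a$, we have $\mathbb E\langle a,\psi(\theta;Z)\rangle^2\le\sigma^2$.

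The dimension enters our upper bounds only through the consequence $\mathbb E\|\psi(\theta;Z)\|^2\le\sigma^2d$.

### 2.2 The interval method

The method has an order $s>1$, sample sizes $n_0,N,b$, and a radius $t\in(0,1)$. Set $k=\lceil s\rceil-1$. It first computes a pilot estimate $\tilde\theta$ and then calls two subroutines. Every call uses fresh observations and fresh randomness.

**Stencils.** A *stencil* $\mu$ is a finite list of points $y_\alpha\in\mathbb R^d$ with real weights $w_\alpha$. We write $|\mu|=\sum_\alpha|w_\alpha|$ and $\mu(Q)=\sum_\alpha w_\alpha Q(y_\alpha)$, and we add stencils by concatenation. Let $\mu_\circ$ be the single point $0$ with weight one.

The subroutine $\mathrm{Est}(\mu,b)$ averages $b$ independent copies of
$$|\mu|\,\mathrm{sign}(w_\alpha)\,\psi(\tilde\theta+y_\alpha;Z),$$
where $\alpha$ is drawn with probability $|w_\alpha|/|\mu|$. It returns zero if $|\mu|=0$. An evaluation point outside $\Theta$ is first projected onto $\Theta$.

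We use stencils that extract Taylor coefficients. Let $x_0,\dots,x_k$ be the zeros of the Chebyshev polynomial of degree $k+1$. Let $c_{j,p}$ be the coefficient of $x^j$ in the Lagrange basis polynomial of the node $x_p$. For $1\le j\le k$, nonzero vectors $v_1,\dots,v_j$ and $\rho>0$, the stencil $\mu_\rho[v_1,\dots,v_j]$ has one entry for each $p\in\{0,\dots,k\}$ and $\epsilon\in\{\pm1\}^j$:
$$\text{point}\quad\frac{\rho x_p}{j}\sum_{i=1}^j\frac{\epsilon_iv_i}{\|v_i\|},\qquad\text{weight}\quad\frac{j^jc_{j,p}}{j!\,2^j}\prod_{i=1}^j\frac{\epsilon_i\|v_i\|}{\rho}.\tag{1}$$
The stencil is empty if some $v_i=0$.

**Linear solves.** Put $\gamma=\lambda/(8L^2)$, $q=(1-\lambda^2/(16L^2))^{1/2}$ and $R=\lceil s\log t/\log q\rceil$. The subroutine $\mathrm{Solve}(g)$ starts from $v_R=0$, computes
$$v_{l-1}=v_l-\gamma\Big(\mathrm{Est}\big(\mu_{lt}[v_l],\lceil b/l^2\rceil\big)+g\Big),\qquad l=R,\dots,1,\tag{2}$$
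and returns $v_0$. Early steps use small batches and wide stencils, which avoids a logarithmic loss in the rate.

**Interval algorithm**

1. From any $\theta_1\in\Theta$, run $n_0$ projected steps $\theta_{i+1}=\Pi_\Theta\big(\theta_i-\psi(\theta_i;Z_i)/(\lambda i)\big)$. Call the result $\tilde\theta$.
2. Compute $V_0=\mathrm{Solve}(\mathrm{Est}(\mu_\circ,N))$.
3. For $i=1,\dots,k$, compute $V_{\{i\}}=\mathrm{Solve}(\mathrm{Est}(\mu_\circ,b))$.
4. For each interval $I\subseteq\{1,\dots,k\}$ of length at least two, in order of increasing length, compute
$$V_I=\mathrm{Solve}(\mathrm{Est}(\mu_I,b)),\qquad\mu_I=\sum_{(I_1,\dots,I_j)}\mu_t[V_{I_1},\dots,V_{I_j}].$$
The sum runs over all partitions of $I$ into $j\ge2$ consecutive intervals.
5. Return $\hat\theta=\tilde\theta+V_0+\sum_{m=2}^kV_{\{1,\dots,m\}}$.

To see the purpose of the intervals, consider an error vector $U$ of size $n^{-1/2}$ in every fixed direction and of norm $\sqrt{d/n}$. A coordinate of a quadratic term $T[U,U]$ can be as large as $d/n$. If $U'$ is an independent copy, a coordinate of $T[U,U']$ is only of order $n^{-1/2}\sqrt{d/n}$. The vector $V_I$ estimates the term of order $|I|$ in a series for $\theta^*-\tilde\theta$. Vectors are combined only when their intervals are disjoint, and such vectors are independent given $\tilde\theta$.

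**Notation.** We write $\|\cdot\|$ for the Euclidean norm and for the operator norm of a multilinear map, and $T[u^j]$ for $T[u,\dots,u]$. For a random vector $X$, define
$$\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2},\qquad\|X\|_{\mathrm w}=\sup_{\|a\|=1}(\mathbb E\langle a,X\rangle^2)^{1/2}.$$
The *weak norm* $\|\cdot\|_{\mathrm w}$ obeys the triangle inequality and is at most $\|\cdot\|_{L^2}$. For a fixed matrix $M$, it satisfies $\|MX\|_{\mathrm w}\le\|M\|\,\|X\|_{\mathrm w}$.

## 3 Theoretical results

### 3.1 Smoothness conditions

We require smoothness only of the mean $h$, and only at its root.

**Assumption C (Smoothness of order $s$).** For some $\Lambda\ge1$, the ball of radius $1/\Lambda$ around $\theta^*$ lies in $\Theta$. There are symmetric $j$-linear maps $T_j$ with $\|T_j\|\le\Lambda^j$ such that $P(u)=\sum_{j=1}^kT_j[u^j]$ satisfies
$$\|h(\theta^*+u)-P(u)\|\le(\Lambda\|u\|)^s\qquad\text{for }\|u\|\le1/\Lambda.$$

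By Taylor's theorem, this holds when $h$ has bounded Hölder norm of order $s$ near an interior root. We write $J=T_1$. Assumption A gives $\langle Ju,u\rangle\ge\lambda\|u\|^2$ and $\|J\|\le L$.

For limiting distributions we add one condition.

**Assumption D (Continuity in mean square).** There is a nondecreasing function $\omega$ with $\omega(0+)=0$ such that $\mathbb E\langle a,\psi(\theta;Z)-\psi(\theta^*;Z)\rangle^2\le\omega(\|\theta-\theta^*\|)$ for all $\theta\in\Theta$ and unit $a$.

### 3.2 Bounds for linear functionals

**Theorem 1.** *Let Assumptions A–C hold, and fix $\delta\in(0,1)$. There is an estimator $\hat\theta$ based on $n$ observations such that, for every unit vector $a$,*
$$\mathbb P\left(|\langle a,\hat\theta-\theta^*\rangle|>C\Big(\frac1{\sqrt n}+\Big(\frac dn\Big)^{s/2}\Big)\right)\le\delta.$$
*The constant $C$ depends only on $\delta,s,\Lambda,\lambda,L,\sigma,D$. When $d/n$ is below a constant, $\hat\theta$ is the output of the interval algorithm.*

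One vector $\hat\theta$ serves for all directions $a$, and it is root-$n$ consistent in each when $n\gtrsim d^{s/(s-1)}$. The case $s=2$ gives the exponent of the plug-in estimator, and $s=3$ gives that of the jackknife. Every $s>3$ improves on both.

### 3.3 Efficiency and confidence intervals

We now consider a sequence of problems indexed by $n$, in which the constants in the assumptions and the function $\omega$ are fixed.

**Theorem 2.** *Let Assumptions A, B and D hold, together with one of the following conditions.*

*(a) Assumption C holds for fixed $s$ and $\Lambda$, and $d=o(n^{1-1/s})$.*

*(b) For fixed $\Lambda_0\ge1$ and $\nu\ge0$, Assumption C holds for every integer $s\ge2$ with $\Lambda=\Lambda_0s^\nu$, and $d=o\big(n/(\log n)^{4\nu+20}\big)$.*

*Then the interval algorithm can be tuned so that, for every sequence of unit vectors $a$,*
$$\sqrt n\,\langle a,\hat\theta-\theta^*\rangle=-\frac1{\sqrt n}\sum_{i=1}^n\langle a,J^{-1}\psi(\theta^*;Z_i)\rangle+o_P(1).\tag{3}$$

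Condition (b) with $\nu=0$ covers analytic $h$. We have not optimized the power of the logarithm.

Suppose that the summands in (3) have bounded third moments and variance bounded away from zero. Lyapunov's theorem then gives asymptotic normality with the sandwich variance $a^\top J^{-1}\mathrm{Cov}(\psi(\theta^*;Z))J^{-\top}a$. To form a confidence interval, run the method on a fixed number $G\ge2$ of equal parts of the data, as in Ibragimov and Müller (2010). The resulting estimates are i.i.d. and asymptotically normal, so Student's interval with $G-1$ degrees of freedom has asymptotically exact coverage.

Nonlinear functionals are handled by adding one equation.

**Corollary 1.** *Let $\tau:\Theta\to\mathbb R$ be known, with $|\tau(\theta)-\tau(\theta^*)|\le L\|\theta-\theta^*\|$. Suppose that $\tau-\tau(\theta^*)$ satisfies the same smoothness condition as $h$. Then Theorems 1 and 2 hold for an estimator $\hat\tau$, with $\hat\tau-\tau(\theta^*)$ in place of $\langle a,\hat\theta-\theta^*\rangle$ and with $a=\nabla\tau(\theta^*)$ on the right of (3).*

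Our main application is linear prediction with $Z=(X,Y)$. Let the loss $\ell(z,y)$ be convex and 1-Lipschitz in $z$, with subgradient $\ell'$. Put
$$\psi(\theta;Z)=X\,\ell'(\langle X,\theta\rangle,Y),\qquad F(z,x)=\mathbb E[\ell'(z,Y)\mid X=x].$$

**Corollary 2.** *Suppose that $\|\theta^*\|$ is bounded by a known constant, and that $\mathbb E[\partial_zF(\langle X,\theta^*\rangle,X)XX^\top]\succeq\lambda_0I$ for a fixed $\lambda_0>0$. Then (3) holds in each of the following cases, where $H$ is a fixed constant.*

*(a) For an integer $s\ge2$, we have $|\partial_z^jF|\le H$ for $1\le j\le s$, and $\mathbb E|\langle a,X\rangle|^{s+1}\le H$ for all unit $a$, and $d=o(n^{1-1/s})$.*

*(b) For all $j\ge1$ and unit $a$, we have $|\partial_z^jF|\le H^jj!$ and $\mathbb E|\langle a,X\rangle|^j\le(Hj)^j$, and $d=o(n/\log^{24}n)$.*

In quantile regression $\psi$ is discontinuous, while $F$ is the conditional distribution function of $Y$ minus a constant. The condition on $F$ in (b) holds, for example, if $Y$ given $X$ is Gaussian with an arbitrary mean function and an arbitrary variance function bounded away from zero. For logistic regression it holds for every distribution of the labels. The condition on $X$ in (b) says that the covariates are sub-exponential.

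### 3.4 Lower bounds

Call a procedure *one-query* if it learns about $\psi$ and the data only by evaluating each $\psi(\cdot\,;Z_i)$ at one adaptively chosen point of $\Theta$. Stochastic gradient descent and the interval algorithm are both one-query.

**Theorem 3.**

*(a) For each $s>1$ there is $c_s>0$ such that the following holds for all $d\le n$. There are a known, smooth, strongly convex loss and a finite family of Gaussian distributions that satisfy Assumptions A–D with numerical constants. For every estimator, some member of the family has*
$$\mathbb P\Big(|\hat\theta_1-\theta_1^*|\ge c_s\big(n^{-1/2}+(d/n)^{s/2}\big)\Big)\ge\tfrac25.$$

*(b) There is $c>0$ such that the following holds for all large $n$ and $\sqrt n\le d\le n$. For every one-query procedure, there is a problem that satisfies Assumptions A, B and D with numerical constants, and Assumption C with $\Lambda=3$ for every integer $s\ge2$, on which*
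$$\mathbb P\Big(|\hat\theta_1-\theta_1^*|\ge c\,n^{-1/2}\exp\big(c\sqrt{d/n}\,\log n\big)\Big)\ge\tfrac25.$$

Part (a) transfers the packing argument of Nemirovski (2000) and Koltchinskii and Zhilova (2021) from nonlinear functionals of a mean to one coordinate of a convex minimizer. Together with Theorem 1, it shows that uniform root-$n$ estimation at smoothness $s$ is possible if and only if $d=O(n^{1-1/s})$. Part (b) shows that the logarithmic factor in Theorem 2(b) cannot be removed for one-query procedures.

### 3.5 Time complexity

The algorithm reads each observation once and stores $O(k^2)$ vectors in $\mathbb R^d$. It forms no Jacobian or higher tensor.

The stencil $\mu_I$ has exponentially many entries in $k$, but they need not be listed. By (1), the mass of a partition into $j$ parts is $\prod_i\|V_{I_i}\|$ times a factor that depends only on $j$. Dynamic programming over the endpoint and the number of parts therefore samples a partition with the right probability. After preprocessing polynomial in $k$, each observation costs one evaluation of $\psi$, at most one projection, and $O(kd+k^2)$ arithmetic operations.

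## 4 Discussion

For strongly monotone equations, the dimension up to which root-$n$ inference is possible is determined by the smoothness of the population equation. Discontinuities in the individual gradients do not lower it.

Three limitations remain. First, Assumption A is stronger than invertibility of $J$, so our results do not cover every $Z$-estimation problem to which the jackknife applies. Second, the tuning uses the constants in the assumptions, and we make no claim about performance at moderate sample sizes. Third, in the analytic case the powers of $\log n$ in Theorems 2 and 3 do not match.

## Appendix A. Proofs of Theorems 1 and 2

Both theorems follow from one finite-sample bound. Define
$$K=2k^3,\qquad r=\sqrt{d/b},\qquad\xi=\frac1N\sum_i\psi(\tilde\theta;Z_i)-h(\tilde\theta),$$
where the sum runs over the $N$ observations averaged in step 2.

**Proposition 1.** *Under Assumptions A–C, there is $C_0\ge1$, depending only on $\lambda,L,\sigma$, with the following property. Suppose that $N\ge b$ and*
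$$C_0K^2r\le t,\qquad C_0s\Lambda^2t\le1,\qquad C_0K\Lambda(2\Lambda Rt)^{s-1}\le1.\tag{4}$$
*Then the algorithm uses at most $n_0+N+7k^2b$ observations. Conditionally on any $\tilde\theta$ with $\|\tilde\theta-\theta^*\|\le r$,*
$$\|\hat\theta-\theta^*+J^{-1}\xi\|_{\mathrm w}\le C_0\frac{Kr}{t}\,\eta,\qquad\text{where }\ \eta:=b^{-1/2}+(C_0s\Lambda^2t)^s.\tag{5}$$

We prove this in Appendix B. For the pilot, Assumptions A and B and the nonexpansiveness of the projection give
$$\mathbb E\|\theta_{i+1}-\theta^*\|^2\le\Big(1-\frac2i\Big)\mathbb E\|\theta_i-\theta^*\|^2+\frac{\sigma^2d}{\lambda^2i^2}.$$
By induction, the left side is at most $\sigma^2d/(\lambda^2i)$. Markov's inequality then yields
$$\mathbb P(\|\tilde\theta-\theta^*\|>r)\le\frac{\sigma^2b}{\lambda^2n_0}.\tag{6}$$

### A.1 Proof of Theorem 1

Take $n_0=N=\lfloor n/3\rfloor$ and $b=\lfloor cn\rfloor$. Choose $c$ small enough that $7k^2b\le n/3$ and the right side of (6) is at most $\delta/2$. Take $t=C_0K^2r$, which is of order $\sqrt{d/n}$.

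Since $Rt\to0$ as $t\to0$ and $s>1$, the conditions (4) hold whenever $d/n$ is below a constant. In that case, (5) and the bound $\|J^{-1}\xi\|_{\mathrm w}\le\sigma/(\lambda\sqrt N)$ give
$$\|\hat\theta-\theta^*\|_{\mathrm w}\le C\big(n^{-1/2}+(d/n)^{s/2}\big)$$
conditionally on a successful pilot. Chebyshev's inequality proves the claim. For larger $d/n$, any point of $\Theta$ has error at most $D\le C(d/n)^{s/2}$. ∎

### A.2 Proof of Theorem 2

We take $N=n-n_0-7k^2b$. We choose the other parameters so that (4) holds for large $n$ and
$$n_0+k^2b=o(n),\qquad b=o(n_0),\qquad r\to0,\qquad\sqrt n\,\frac{Kr}{t}\,\eta\to0.\tag{7}$$

In case (a), let $t=n^{-1/(2s)}$ and $M=(t\sqrt{n/d})^{1/3}$. Then $M\to\infty$ and $M\le n^{1/6}$. Take $n_0=\lceil n/M\rceil$ and $b=\lceil n/M^2\rceil$. We have $r/t\le M^{-2}$, $Rt\to0$ and $\sqrt n\,\eta\le M+O(1)$, which give (4) and (7).

In case (b), take
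$$s=\lceil\log n\rceil,\qquad t=(\log n)^{-2\nu-2},\qquad n_0=\lceil n/\log n\rceil,\qquad b=\lceil n/\log^4n\rceil.$$
Here $K\asymp\log^3n$, $\Lambda\asymp\log^\nu n$ and $R=O(\log n\log\log n)$. Both $s\Lambda^2t$ and $\Lambda Rt$ tend to zero. Hence the last two conditions in (4) eventually hold, and $(C_0s\Lambda^2t)^s\le1/n$. Moreover,
$$K^2r/t=O\big((\log n)^{2\nu+10}\sqrt{d/n}\big)\to0,\qquad\sqrt n\,\eta=O(\log^2n)=O(K).$$
These give the first condition in (4) and all of (7).

In both cases, (5)–(7) imply
$$\sqrt n\,\langle a,\hat\theta-\theta^*\rangle=-\sqrt n\,\langle a,J^{-1}\xi\rangle+o_P(1).$$
Let $\xi^*$ be the average of $\psi(\theta^*;Z_i)$ over the same $N$ observations. Given a successful pilot, $\xi-\xi^*$ is a centered average, and Assumption D gives $\|\xi-\xi^*\|_{\mathrm w}^2\le\omega(r)/N=o(1/n)$. Finally, the difference between $\xi^*$ and the average over all $n$ observations has squared weak norm at most $\sigma^2(1/N-1/n)=o(1/n)$. This proves (3). ∎

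## Appendix B. Proof of Proposition 1

Throughout Appendices B and C we condition on $\tilde\theta$. The letter $C$ denotes constants that depend only on $\lambda,L,\sigma$. They do not depend on $s$, $\Lambda$ or $C_0$, and $C_0$ is chosen large at the end.

We first count observations. By (4), $b\ge r^{-2}\ge C_0^2K^4/t^2$, while $R\le Cs/t$. Thus $R\le b$, and a solve uses at most $2b+R\le3b$ observations. There are at most $k^2$ intervals, each using at most $4b$, and step 2 uses at most $N+3b$. This gives the stated total.

### B.1 Expansion around the pilot

Let $u_0=\tilde\theta-\theta^*$, so that $\|u_0\|\le r\le t$. Write
$$Q(v):=P(u_0+v)=\sum_{j=0}^kS_j[v^j],\qquad\tilde J:=S_1.$$
For $j\ge1$, we have $S_j=\sum_{i\ge j}\binom ijT_i[u_0^{i-j},\cdot\,]$. Since $\binom ij\le2^i$ and $\Lambda^2r\le1/C_0$,
$$\|S_j\|\le2(2\Lambda)^j,\qquad\|\tilde J-J\|\le8\Lambda^2r\le\lambda/2,\qquad\|S_0\|\le Lr+2\Lambda^2r^2\le Cr.$$
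Consequently $\langle\tilde Jv,v\rangle\ge\lambda\|v\|^2/2$ and $\|\tilde J\|\le2L$. It follows that
$$\|\tilde J^{-1}\|\le2/\lambda,\qquad\|I-\gamma\tilde J\|\le q,\qquad\|\tilde J^{-1}S_j\|\le\kappa^{j-1}\quad(j\ge2),\tag{8}$$
where $\kappa=4\Lambda^2\max\{1,4/\lambda\}$. By (4), $\kappa t\le C/C_0\le1$.

The last condition in (4) implies $2Rt\le1/\Lambda$. So no evaluation point in steps 2–4 needs projection, and
$$\|h(\tilde\theta+v)-Q(v)\|\le(2\Lambda lt)^s\qquad\text{for }\|v\|\le lt,\quad1\le l\le R.\tag{9}$$

We use four lemmas, proved in Appendix C. The first two describe the subroutines.

**Lemma 1.** *The stencil $\mu=\mu_\rho[v_1,\dots,v_j]$ lies in the ball of radius $\rho$ and satisfies*
$$\mu(Q)=S_j[v_1,\dots,v_j],\qquad|\mu|\le\prod_{i=1}^j\frac{K\|v_i\|}{\rho}.$$
*Next, let $\mu$ be any random stencil in the ball of radius $lt$, where $1\le l\le R$. Put $M=(\mathbb E|\mu|^2)^{1/2}$ and $E=\mathrm{Est}(\mu,b')-\mu(Q)$. Then*
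$$\|E\|_{\mathrm w}\le M\Big(\frac{\sigma}{\sqrt{b'}}+(2\Lambda lt)^s\Big),\qquad\|E\|_{L^2}\le M\Big(\sigma\sqrt{\frac d{b'}}+(2\Lambda lt)^s\Big).$$

**Lemma 2.** *For a random input $g$, the output $V=\mathrm{Solve}(g)$ satisfies*
$$\|V\|_{L^2}\le C\|g\|_{L^2},\qquad\|V+\tilde J^{-1}g\|_{\mathrm w}\le C\frac Kt\,\|g\|_{L^2}\,\eta.$$

The other two concern the series for the root. We write $\sum_{(m)}$ for the sum over all $j\ge2$ and all positive integers $m_1,\dots,m_j$ with $m_1+\dots+m_j=m$. Set $S_j=0$ for $j>k$, and define
$$\Delta_1=-\tilde J^{-1}S_0,\qquad\Delta_m=-\sum_{(m)}\tilde J^{-1}S_j[\Delta_{m_1},\dots,\Delta_{m_j}]\quad(m\ge2).\tag{10}$$

**Lemma 3.** *Let $B>0$. If nonnegative numbers satisfy $y_m\le\sum_{(m)}B^{j-1}\prod_iy_{m_i}$ for $m\ge2$, then $y_m\le2y_1(6By_1)^{m-1}$.*

**Lemma 4.** *We have $\big\|\theta^*-\tilde\theta-\sum_{m=1}^k\Delta_m\big\|\le C(r/t)\eta$.*

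### B.2 Control of the $L^2$ norms

The vector $V_I$ depends only on the randomness used by subintervals of $I$. Hence vectors indexed by disjoint intervals are independent.

For a sufficiently large constant $C_1=C_1(\lambda,L,\sigma)$, define
$$B=C_1K^2/t,\qquad A_1=C_1r,\qquad A_m=\sum_{(m)}B^{j-1}\prod_iA_{m_i}.$$
We claim that for $m=|I|$,
$$\|V_I\|_{L^2}\le A_m\qquad\text{and}\qquad\|\Delta_m\|\le A_m.\tag{11}$$
The second bound follows from (8) and (10), because $\kappa\le1/t\le B$.

We prove the first by induction. For $m=1$, the input to the solver has $L^2$ norm at most $(L+\sigma)r$, and Lemma 2 applies. For $m\ge2$, put $M_I=(\mathbb E|\mu_I|^2)^{1/2}$. Lemma 1, Minkowski's inequality and independence give
$$tM_I\le t\sum_{(m)}\Big(\frac Kt\Big)^j\prod_iA_{m_i}\le\sum_{(m)}\Big(\frac{K^2}t\Big)^{j-1}\prod_iA_{m_i}\le\frac{A_m}{C_1}.\tag{12}$$
At each point $y$ of $\mu_I$, we have $\|h(\tilde\theta+y)\|\le2Lt$. Therefore $g_I=\mathrm{Est}(\mu_I,b)$ satisfies
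$$\|g_I\|_{L^2}\le(2Lt+\sigma r)M_I\le CA_m/C_1.\tag{13}$$
Lemma 2 completes the induction when $C_1$ is large enough.

By (4), $6BA_1=6C_1^2K^2r/t\le1/2$. Lemma 3 therefore gives $\sum_mA_m\le4A_1\le Cr$.

### B.3 Control of the weak errors

Let $X_1,\dots,X_j$ be independent and let $S$ be $j$-linear. For each $i$,
$$\|S[X_1,\dots,X_j]\|_{\mathrm w}\le\|S\|\,\|X_i\|_{\mathrm w}\prod_{i'\ne i}\|X_{i'}\|_{L^2}.\tag{14}$$
Indeed, fix a unit vector $a$ and condition on the other arguments. Then $\langle a,S[X_1,\dots,X_j]\rangle$ is a linear function of $X_i$ of norm at most $\|S\|\prod_{i'\ne i}\|X_{i'}\|$. Squaring and taking expectations gives (14).

Define $e_m=\max_{|I|=m}\|V_I-\Delta_m\|_{\mathrm w}$. Lemmas 1 and 2 give $e_1\le C\eta$. For $|I|=m\ge2$, the same lemmas with (12) and (13) give
$$\|V_I+\tilde J^{-1}\mu_I(Q)\|_{\mathrm w}\le C\frac Kt\|g_I\|_{L^2}\,\eta+CM_I\eta\le C\frac Kt A_m\eta.$$

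By Lemma 1, $\mu_I(Q)$ is the sum of $S_j[V_{I_1},\dots,V_{I_j}]$ over the partitions of $I$. These partitions correspond one to one with the terms of (10). In each term, replace the arguments $V_{I_i}$ by $\Delta_{m_i}$ one at a time. By (8), (11) and (14),
$$e_m\le C\frac KtA_m\eta+\sum_{(m)}\kappa^{j-1}\sum_{i=1}^je_{m_i}\prod_{i'\ne i}A_{m_{i'}}.$$
Let $W=\sum_{m=2}^ke_m$. Summing over $m$ and using $\sum_mA_m\le Cr$, we obtain
$$W\le C\frac{Kr}t\eta+(e_1+W)\sum_{j\ge2}j(C\kappa r)^{j-1}\le C\frac{Kr}t\eta+C\kappa r\,(e_1+W).$$
Since $\kappa r\le r/t\le1/C_0$, the term in $W$ on the right can be absorbed. Thus
$$W\le C\frac{Kr}t\,\eta.\tag{15}$$

It remains to treat $V_0$. Its input $g_0=h(\tilde\theta)+\xi$ has $\|g_0\|_{L^2}\le Cr$, and $\|\xi\|_{\mathrm w}\le\sigma/\sqrt N\le\sigma\eta$. We have the identity
$$V_0-\Delta_1+J^{-1}\xi=(V_0+\tilde J^{-1}g_0)-\tilde J^{-1}\big(h(\tilde\theta)-S_0\big)+(J^{-1}-\tilde J^{-1})\xi.$$
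By Lemma 2, the first term has weak norm at most $C(Kr/t)\eta$. The second is at most $C(\Lambda r)^s\le C(r/t)\eta$. The third is at most $C\Lambda^2r\eta\le C(r/t)\eta$. Adding these bounds to (15) and Lemma 4 proves (5). ∎

## Appendix C. Proofs of the lemmas

### C.1 Proof of Lemma 1

Let $u_\epsilon=j^{-1}\sum_i\epsilon_iv_i/\|v_i\|$. It has norm at most one, so the points in (1) lie in the ball of radius $\rho$. The map $x\mapsto Q(\rho xu_\epsilon)$ is a polynomial of degree at most $k$. Lagrange interpolation gives
$$\sum_pc_{j,p}\,Q(\rho x_pu_\epsilon)=\rho^jS_j[u_\epsilon^j].$$
Expanding by multilinearity and averaging over the signs,
$$2^{-j}\sum_\epsilon\epsilon_1\cdots\epsilon_j\,S_j[u_\epsilon^j]=\frac{j!}{j^j}\,\frac{S_j[v_1,\dots,v_j]}{\prod_i\|v_i\|}.$$
Together these prove the formula for $\mu(Q)$.

For the mass we use two classical facts (Rivlin, 1990). The Lebesgue constant of the $k+1$ Chebyshev nodes is at most $1+\frac2\pi\log(k+1)\le2k$. Also, by Markov's inequality for polynomials, $\|f'\|_\infty\le k^2\|f\|_\infty$ on $[-1,1]$ when $\deg f\le k$.

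Let $f$ interpolate the values $\mathrm{sign}(c_{j,p})$ at the nodes. Then
$$\sum_p|c_{j,p}|=\frac{f^{(j)}(0)}{j!}\le\frac{2k\cdot k^{2j}}{j!}.$$
Since $j^j\le(j!)^2$ and $2k\cdot k^{2j}\le K^j$, the bound on $|\mu|$ follows.

For the last claim, condition on $\mu$. By (9), the mean of $E$ has norm at most $|\mu|(2\Lambda lt)^s$. By Assumption B, its variance in any unit direction is at most $|\mu|^2\sigma^2/b'$. The two bounds follow by averaging the conditional second moments over $\mu$. ∎

### C.2 Proof of Lemma 2

Write (2) as $v_{l-1}=(I-\gamma\tilde J)v_l-\gamma g-\gamma E_l$. The stencil at step $l$ has mass at most $K\|v_l\|/(lt)$, and the batch has size at least $b/l^2$. Lemma 1 and (4) give
$$\|E_l\|_{L^2}\le\Big(\frac{\sigma Kr}t+2K\Lambda(2\Lambda lt)^{s-1}\Big)\|v_l\|_{L^2}\le\frac{\sigma+2}{C_0}\|v_l\|_{L^2}.$$
For large $C_0$, (8) therefore implies
$$\|v_{l-1}\|_{L^2}\le\tfrac{1+q}2\|v_l\|_{L^2}+\gamma\|g\|_{L^2}.$$
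So all iterates have $L^2$ norm at most $C\|g\|_{L^2}$, which is the first claim.

The weak bound in Lemma 1 now gives
$$\|E_l\|_{\mathrm w}\le C\frac Kt\|g\|_{L^2}\big(b^{-1/2}+l^{s-1}(2\Lambda t)^s\big).$$
Unrolling the recursion,
$$v_0+\tilde J^{-1}g=(I-\gamma\tilde J)^R\tilde J^{-1}g-\gamma\sum_{l=1}^R(I-\gamma\tilde J)^{l-1}E_l.$$
For the first term, $q^R\le t^s\le\eta$. For the sum, $s-1\le k\le s$ gives
$$\sum_{l\ge1}q^{l-1}l^{s-1}\le\sum_{l\ge1}q^{l-1}\,l(l+1)\cdots(l+k-1)=\frac{k!}{(1-q)^{k+1}}\le C\Big(\frac s{1-q}\Big)^s.$$
The second claim follows once $C_0\ge2/(1-q)$. ∎

### C.3 Proof of Lemma 3

Define $\pi_1=1$ and $\pi_m=\sum_{(m)}\prod_i\pi_{m_i}$. By induction, $y_m\le\pi_mB^{m-1}y_1^m$. The partial sums $\Sigma_p=\sum_{m\le p}\pi_m6^{-m}$ satisfy
$$\Sigma_1=\tfrac16,\qquad\Sigma_{p+1}\le\tfrac16+\sum_{j\ge2}\Sigma_p^j.$$
If $\Sigma_p\le\frac14$, the right side is at most $\frac16+\frac1{12}=\frac14$. Hence $\pi_m\le6^m/4\le2\cdot6^{m-1}$. ∎

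### C.4 Proof of Lemma 4

We have $\|\Delta_1\|\le Cr$. By (8) and Lemma 3, $\|\Delta_m\|\le Cr(C\kappa r)^{m-1}$. For large $C_0$, the series $\Delta=\sum_m\Delta_m$ therefore converges absolutely, and $\|\Delta\|\le Cr$. Summing (10) shows that $\Delta$ is a fixed point of
$$\Psi(v)=\Delta_1-\sum_{j=2}^k\tilde J^{-1}S_j[v^j].$$
The vector $-u_0$ is also a fixed point, because $Q(-u_0)=P(0)=0$.

Both points lie in the ball of radius $1/(6\kappa)$. On that ball, $\Psi$ has Lipschitz constant at most $\sum_{j\ge2}j6^{1-j}=11/25$. Thus $\Delta=-u_0=\theta^*-\tilde\theta$.

Finally, put $x=C_0s\Lambda^2t$, so that $t\le x\le1$ and $C\kappa r\le x$. The terms with $m>k$ sum in norm to at most
$$Cr(C\kappa r)^k\le C\frac rt\,x^{k+1}\le C\frac rt\,x^s\le C\frac rt\,\eta.\qquad∎$$

## Appendix D. Proof of Theorem 3

### D.1 Finite smoothness

Suppose first that $d\ge9$. Let $p=\lfloor(d-1)/8\rfloor$ and $\alpha=1/(40\sqrt n)$. The Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9) provides at least $2^p$ binary words of length $d-1$ at pairwise Hamming distance at least $(d-1)/8$. Hence there are points
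$$\zeta_\beta\in\{0\}\times\{0,\alpha\}^{d-1},\qquad\beta\in\{\pm1\}^p,$$
at pairwise distance at least $3\rho$, where $\rho:=\frac\alpha3\sqrt{(d-1)/8}$. Note that $\rho\asymp\sqrt{d/n}$ and $\rho\le1$.

**A bit that cannot be learned.** Draw $\beta$ uniformly, and let $Z_1,\dots,Z_n\sim N(\zeta_\beta,I)$. Comparing with $N(0,I)$, the mutual information satisfies
$$I(\beta;Z_1,\dots,Z_n)\le n\alpha^2(d-1)/2\le p/200.$$
The bits of $\beta$ are independent, so some index $i$ has $I(\beta_i;Z_1,\dots,Z_n)\le1/200$. By Pinsker's inequality, the laws of the data given $\beta_i=1$ and $\beta_i=-1$ are within total variation $1/10$. Every guess of $\beta_i$ therefore errs with probability at least $0.45$.

**The loss.** Fix a smooth function $\chi_0$ equal to one on $[0,1/4]$ and to zero on $[1,\infty)$. Put $\chi(u)=u_1\chi_0(\|u\|^2)$. The operator norms of the derivatives of $\chi$ are bounded independently of $d$. Define
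$$\Phi(\theta)=c_1\rho^{s+1}\sum_\beta\beta_i\,\chi\Big(\frac{\theta-\zeta_\beta}\rho\Big),\qquad f(\theta;z)=\tfrac12\|\theta-z\|^2-\Phi(\theta).$$
The summands of $\Phi$ have disjoint supports. We can therefore choose $c_1\le1/2$, depending only on $s$, so that
$$\|\nabla^{j+1}\Phi\|\le\tfrac12\rho^{s-j}\qquad\text{for }0\le j\le k+1.$$
In particular, $\frac12I\preceq\nabla^2f\preceq\frac32I$, and
$$\|\nabla^{k+1}\Phi(\theta+u)-\nabla^{k+1}\Phi(\theta)\|\le\min\{\rho^{s-k},\rho^{s-k-1}\|u\|\}\le\|u\|^{s-k}.$$

Let $\Theta$ be the ball of radius 3 around the origin, and let $\psi=\nabla f$. If $Z\sim N(\zeta,I)$ with $\|\zeta\|\le1/5$, then $h(\theta)=\theta-\zeta-\nabla\Phi(\theta)$ has a unique root, of norm at most one. Assumptions A–D hold with $\lambda=\frac12$, $L=\frac32$, $D=6$, $\sigma^2=37$, $\Lambda=2$ and $\omega(x)=L^2x^2$.

**The two terms of the bound.** On the ball of radius $\rho/2$ around $\zeta_\beta$, we have $\nabla\Phi=c_1\rho^s\beta_ie_1$, where $e_1$ is the first basis vector. For $\zeta=\zeta_\beta$, the root is therefore $\zeta_\beta+c_1\rho^s\beta_ie_1$, and $\theta_1^*=c_1\rho^s\beta_i$. An error smaller than $c_1\rho^s$ would reveal $\beta_i$. So for some $\beta$, the error is at least $c_1\rho^s$ with probability at least $0.45$.

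Now add the means $\zeta=0$ and $\zeta=e_1/(5\sqrt n)$ to the family. Their sample distributions are within total variation $1/10$. The map $\theta\mapsto\theta-\nabla\Phi(\theta)$ is a $\frac32$-Lipschitz gradient of a convex function. By co-coercivity, the first coordinates of the two roots differ by at least $2/(15\sqrt n)$. Under one of these means, the error is at least $1/(15\sqrt n)$ with probability at least $0.45$.

The larger of the two bounds proves part (a). For $d\le8$, we have $(d/n)^{s/2}\le8^{s/2}n^{-1/2}$, and the two-point argument with $\Phi=0$ suffices. ∎

### D.2 Analytic equations

Write $\theta=(\theta_1,\theta')$ with $\theta'\in\mathbb R^{d-1}$, and let $\Theta$ be the ball of radius 4 around the origin. Put $x_0=(d-1)/(8n)$ and $\Omega=(\log n)/32$, and define
$$\varphi(u)=\frac1{20\sqrt n}\cos\Big(\Omega\sqrt{\textstyle\sum_iu_i^2-x_0}\Big).$$
This is an entire function of $u\in\mathbb C^{d-1}$, because cosine is even. For real $u$ with $\|u\|^2\ge x_0$, we have $|\varphi(u)|\le1/(20\sqrt n)$. At the origin,
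$$\varphi(0)=\frac{\cosh(\Omega\sqrt{x_0})}{20\sqrt n}\ge c\,n^{-1/2}\exp\big(c\sqrt{d/n}\,\log n\big).\tag{16}$$

For complex $u$ of norm at most 7, we have $|\varphi(u)|\le e^{8\Omega}/(20\sqrt n)\le1/20$. Apply Cauchy's estimate along $j$ real unit directions, with radius $1/j$ in each. This gives $\|\nabla^j\varphi(u)\|\le j^j/20$ for real $u$ with $\|u\|\le6$.

For $\zeta\in\mathbb R^{d-1}$ with $\|\zeta\|\le2$, define
$$h_\pm(\theta)=\big(\theta_1\mp\varphi(\theta'-\zeta),\ \theta'-\zeta\big),\qquad\psi(\theta;Z)=h_\pm(\theta)+Z,\qquad Z\sim N(0,I).$$
The root is $(\pm\varphi(0),\zeta)$. The derivative bounds and $j^j/j!\le e^j$ give all the assumptions, with $\lambda=\frac12$, $L=\frac32$, $D=8$, $\sigma^2=145$, $\Lambda=3$ and $\omega(x)=L^2x^2$.

Draw $\zeta\sim N(0,I/n)$. Let $h_0(\theta)=(\theta_1,\theta'-\zeta)$, and set $h_\pm=h_0$ when $\|\zeta\|>2$. Let $\mathbb P_0$ and $\mathbb P_\pm$ be the corresponding joint laws of $\zeta$ and the transcript of the procedure.

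Under $\mathbb P_0$, the transcript is a function of $n$ draws from $N(\zeta,I)$ and of independent randomness. Given these, $\zeta$ is Gaussian with covariance $I/(2n)$. Among balls of a given radius, the one centered at the mean has the largest Gaussian measure. So the $i$th query $\theta^{(i)}$ satisfies
$$\mathbb P_0\big(\|(\theta^{(i)})'-\zeta\|^2<x_0\big)\le\mathbb P\big(\chi^2_{d-1}\le(d-1)/4\big)\le e^{-(d-1)/4}.$$
The chain rule for relative entropy now gives, for $d\ge\sqrt n$ and large $n$,
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_\pm)\le\frac n2\Big(\frac1{400n}+e^{-(d-1)/4}\Big)\le\frac1{400}.$$

By Pinsker's inequality, $\mathbb P_+$ and $\mathbb P_-$ are within total variation $1/10$. Every guess of a uniformly random sign therefore errs with probability at least $0.45$. Since $d\le n$, the probability that $\|\zeta\|>2$ tends to zero. Hence for some sign and some $\zeta$ with $\|\zeta\|\le2$, the error is at least $\varphi(0)$ with probability at least $2/5$. The claim follows from (16). ∎

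## Appendix E. Proofs of the corollaries

### E.1 Proof of Corollary 1

Fix any $\theta^\circ\in\Theta$. Add a scalar parameter $y$, restricted by $|y-\tau(\theta^\circ)/L|\le D+1$, and define
$$\bar\psi(\theta,y;Z)=\big(\psi(\theta;Z),\ \lambda(y-\tau(\theta)/L)\big).$$
The root of its mean $\bar h$ is $(\theta^*,\tau(\theta^*)/L)$. At displacement $(u,z)$ from the root,
$$\langle\bar h,(u,z)\rangle\ge\lambda\big(\|u\|^2+z^2-|z|\,\|u\|\big)\ge\tfrac\lambda2\big(\|u\|^2+z^2\big).$$
The new coordinate is deterministic, and its absolute value is at most $\lambda(|z|+\|u\|)$. Thus Assumptions A and B, and D where it is imposed, continue to hold with different constants. Since $\lambda\le L$, Assumption C holds with $(2+\lambda)\Lambda$ in place of $\Lambda$.

Let $\bar J$ be the new Jacobian. The last coordinate of $\bar J^{-1}(\psi,0)$ is $\langle\nabla\tau(\theta^*),J^{-1}\psi\rangle/L$. Applying Theorems 1 and 2 to the last coordinate and setting $\hat\tau=L\hat y$ proves the result. ∎

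### E.2 Proof of Corollary 2

Take $\Theta$ to be a ball of constant radius that contains the unit ball around $\theta^*$. Here $h(\theta)=\mathbb E[XF(\langle X,\theta\rangle,X)]$. Let $G_j$ be the upper bound that the hypotheses give for
$$\frac{\sup|\partial_z^jF|}{j!}\,\sup_{\|a\|=1}\mathbb E|\langle a,X\rangle|^{j+1}.$$
Taylor's theorem and Hölder's inequality give $\|T_j\|\le G_j$, with a remainder of at most $G_s\|u\|^s$ for integer $s$. So Assumption C holds with $\Lambda=\max\{1,\max_{j\le s}G_j^{1/j}\}$. This is a constant in case (a). In case (b), $G_j=H^j(H(j+1))^{j+1}$, so $\Lambda\le\Lambda_0s$ and we may take $\nu=1$.

For Assumption A, we have $\|h(\theta)\|\le G_1\|\theta-\theta^*\|$. For a unit vector $a$, the function $z\mapsto\langle h(\theta^*+za),a\rangle$ is nondecreasing by convexity, and it is at least $\lambda_0z-G_2z^2$. For $z\ge0$, it is therefore at least $\frac{\lambda_0}2\min\{z,\lambda_0/(2G_2)\}$. On $[0,D]$ this is at least a positive constant times $z$.

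Assumption B follows from $|\ell'|\le1$. Finally, $\ell'$ is monotone and bounded, so
$$\mathbb E\big[(\ell'(z,Y)-\ell'(z',Y))^2\mid X\big]\le2|F(z,X)-F(z',X)|\le2H|z-z'|.$$
By Hölder's inequality, Assumption D holds with $\omega(x)=2Hx\sup_{\|a\|=1}\mathbb E|\langle a,X\rangle|^3$. Theorem 2 now applies. ∎
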